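# One Moment Bound for Optimal Ranking from Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shah and Wainwright proved that counting wins identifies the best $k$ of $n$ items from noisy pairwise comparisons, under a separation condition that no method can improve by more than a constant factor. We give a one-page proof of this theorem with three features: (a) both directions come from the same two-line bound on a generating function; (b) the inequalities of Markov and Cauchy–Schwarz suffice, in place of those of Bernstein and Fano; and (c) the constants are preserved, and the lower bound on the error rises from $1/7$ to $1-\sqrt2\,n^{-7/16}$. The argument also gives their extensions to full rankings, Hamming error and monotone set requirements, with no use of coding theory.

## 1 Introduction

Suppose that $n$ items are compared in randomly chosen pairs, with random outcomes, and that we must select the best $k$. An obvious rule is to take the $k$ items with the most wins. The main theorem of Shah and Wainwright [SW15, Theorem 1] says that this rule is minimax optimal up to constants, with no model for the comparison probabilities. This paper is about the proof of that theorem.

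The original proof, which is the simplest we know of, consists of two unrelated arguments. The guarantee for counting comes from a variance calculation and Bernstein's inequality. The converse, building on Chen and Suh [CS15], comes from a Kullback–Leibler calculation and Fano's inequality. Later extensions to $m$-wise rankings [CZTS22] and to choice data [Ngu22] follow the same plan.

We observe that both directions ask for the expectation of a product with one factor for each observed win. In the upper bound, the product is an exponential of the difference between two win counts. In the lower bound, it is a likelihood ratio. Bounding such products once gives a proof with the following properties:

- **Simplicity:** It cites no concentration inequality and no information theory. It needs no centering, no variances and no case analysis over pairs of items.
- **Strength:** It keeps the original hypotheses and constants. It also shows that, below the lower threshold, the worst-case error tends to one.
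- **Scope:** It yields the other results of [SW15] with little extra work.

The general techniques are classical, and we credit them in Section 3.1. Our contribution is the short route to this theorem.

Section 2 fixes the model, and Section 3 states the results. Section 4 contains the proofs; that of the main theorem is complete at the end of Section 4.1. Section 5 closes with a discussion.

## 2 Background and problem formulation

We use the setting and notation of [SW15].

### 2.1 Problem statement

Fix integers $1\le k<n$ and $r\ge1$, and a number $p\in(0,1]$. A *comparison matrix* is any $M\in[0,1]^{n\times n}$ with $M_{ij}+M_{ji}=1$ for all $i,j\in[n]:=\{1,\dots,n\}$. Each pair of distinct items $\{i,j\}$ undergoes $r$ trials, and all trials are independent. A trial produces a win for $i$ with probability $pM_{ij}$, a win for $j$ with probability $pM_{ji}$, and no comparison otherwise. We write $\mathbb P_M$ for the law of the outcomes.

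The *score* of item $i$ is $\tau_i:=\frac1n\sum_{j=1}^nM_{ij}$. List the items so that $\tau_{(1)}\ge\dots\ge\tau_{(n)}$, and put $\tau_{(i)}:=-\infty$ for $i>n$. The target $\mathcal S_k^*$ consists of the first $k$ items in the list. Our results hold however ties are resolved.

An *estimator* $\widehat{\mathcal S}_k$ maps the outcomes to a $k$-subset of $[n]$. The Hamming distance $D_{\mathrm H}(S,T)$ is the size of the symmetric difference of $S$ and $T$.

### 2.2 Parametric and linear models

A *parametric model* has $M_{ij}=F(w_i-w_j)$ for a weight vector $w\in\mathbb R^n$. Here $F$ is a continuous, strictly increasing distribution function with $F(-t)=1-F(t)$. A larger weight then gives a strictly larger score. The logistic $F$ gives the Bradley–Terry–Luce (BTL) model.

For $x\in[0,\frac14]^n$, we also use the *linear* matrix
$$M^x_{ij}:=\tfrac12+x_i-x_j,$$
with law $\mathbb P_x$. Its entries lie in $[\frac14,\frac34]$, and its scores satisfy $\tau_i-\tau_j=x_i-x_j$. If $x=\delta\mathbf 1_S$ is a multiple of an indicator vector, then $M^x$ belongs to every parametric model, with weights $F^{-1}(\frac12+\delta)\mathbf 1_S$.

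### 2.3 The counting algorithm

Let $W_{ij}$ be the number of wins of $i$ over $j$, and let $N_i:=\sum_{j\ne i}W_{ij}$. The counting estimator $\widetilde{\mathcal S}_k$, known as the Copeland or Borda rule, returns $k$ items with the largest values of $N_i$.

## 3 Main results

Throughout, separation is measured by a parameter $\alpha>0$ through
$$\delta:=\alpha\sqrt{\frac{\log n}{npr}},\qquad\text{so that}\qquad e^{npr\delta^2}=n^{\alpha^2}. \tag{1}$$

### 3.1 Thresholds for exact recovery

Let $\mathcal F_k(\alpha)$ be the set of comparison matrices with $\Delta_k:=\tau_{(k)}-\tau_{(k+1)}\ge\delta$.

**Theorem 1.**

*(a) If $\alpha\ge8$, then*
$$\sup_{M\in\mathcal F_k(\alpha)}\mathbb P_M\big[\widetilde{\mathcal S}_k\ne\mathcal S_k^*\big]\le n^{-14}.$$

*(b) If $n\ge7$, $p\ge\frac{\log n}{2nr}$ and $\alpha\le\frac17$, then every estimator satisfies*
$$\sup_{M\in\mathcal F_k(\alpha)}\mathbb P_M\big[\widehat{\mathcal S}_k\ne\mathcal S_k^*\big]\ge1-\sqrt2\,n^{-7/16}>\frac13.$$

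**Remarks.** This is Theorem 1 of [SW15], except that the lower bound stated there is $1/7$. As in that paper, part (b) remains true when $M$ is confined to a parametric model such as BTL. It therefore also holds in the larger class of strongly stochastically transitive matrices. The same is true of Theorems 2(b) and 3(b) below.

The proof also covers recovery of the whole ranking.

**Corollary 1.** *Over the class $\bigcap_{j=1}^{n-1}\mathcal F_j(\alpha)$, ordering the items by their wins errs with probability at most $n^{-14}$ if $\alpha\ge8$. If instead $n\ge9$, $\alpha\le\frac17$ and $\delta\le\frac1{4(n-1)}$, then every estimator of the ranking has worst-case error at least $\frac12$.*

Some bound on $\delta$ is needed here, because the class is empty when $\delta>\frac1{n-1}$.

**Detailed comparison to related work.** To prove part (a), Shah and Wainwright center three families of random variables, one of them for the direct comparisons between the two items in question. They bound the second moments of each family and apply Bernstein's inequality. Here the counts are left uncentered, and the direct comparisons need no separate treatment. Our Lemma 1 is the three-outcome form of the usual first step in the multiplicative Chernoff bound [MU05, Chapter 4].

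For part (b), we keep the hard instances of [SW15], which were adapted from [CS15]. The original proof compares these instances with one another. It combines Fano's inequality, a convexity bound on mutual information and a divergence calculation with three cases. We compare each instance with a single auxiliary model that has one strong item too few or too many. Under that model, the pigeonhole principle supplies an answer that the estimator seldom gives. Cauchy–Schwarz then shows that this answer stays rare when it is correct.

Using a second moment relative to a reference law is a standard alternative to Fano's inequality; see [Tsy09, Chapter 2], [Gun11] and [GMS20]. Venkataramanan and Johnson [VJ18] use bounds of this type to obtain errors tending to one.

Better constants are known at the cost of more work. Chen et al. [CZTS22] improve the exponent in part (a) by using both Bernstein's and Hoeffding's inequalities. Chen, Gao and Zhang [CGZ22] find the sharp asymptotic threshold in the BTL model. Their converse uses a high-dimensional central limit theorem, and assumes that $np/\log n\to\infty$ and $r\gtrsim(\log n)^8$.

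### 3.2 Recovery under Hamming error

For an integer $0\le h<k$, let $\mathcal F_{k,h}(\alpha)$ be the set of comparison matrices with $\tau_{(k-h)}-\tau_{(k+h+1)}\ge\delta$.

**Theorem 2.**

*(a) If $\alpha\ge8$, then $\mathbb P_M[D_{\mathrm H}(\widetilde{\mathcal S}_k,\mathcal S_k^*)>2h]\le n^{-14}$ for all $M\in\mathcal F_{k,h}(\alpha)$.*

*(b) Let $\nu\in(0,1)$. If $p\ge\frac{\log n}{2nr}$, $2h<\min\{n^{1-\nu},k,n-k\}$ and $\alpha\le\frac{\sqrt\nu}7$, then every estimator satisfies*
$$\sup_{M\in\mathcal F_{k,h}(\alpha)}\mathbb P_M\big[D_{\mathrm H}(\widehat{\mathcal S}_k,\mathcal S_k^*)>2h\big]\ge1-6n^{-3\nu/8}.$$

Taking $\nu=\nu_1$ gives Theorem 2 of [SW15], whose second parameter $\nu_2$ turns out to be unnecessary. The original proof builds a packing from a bound on constant-weight codes [Lev71]. We instead bound the chance that a random set lies in a given Hamming ball. This way of avoiding packings appears in Duchi and Wainwright [DW13]; see [Esp26] for a general treatment.

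### 3.3 Recovery under monotone requirements

Let $\mathfrak S$ be a nonempty family of *allowed* sets of positions $\{t_1<\dots<t_k\}\subseteq[n]$. Assume that it is *monotone*: replacing a position by a smaller unused one keeps a set allowed. We write $\widehat{\mathcal S}_k\in\mathfrak S$ when the positions of the selected items, in the list by scores, form an allowed set. Let $\mathcal F_{\mathfrak S}(\alpha)$ be the set of comparison matrices with
$$\Delta_{\mathfrak S}:=\max_{\{t_1<\dots<t_k\}\in\mathfrak S}\ \min_{j\in[k]}\big(\tau_{(j)}-\tau_{(k+t_j-j+1)}\big)\ge\delta. \tag{2}$$
In [SW15] the maximum runs over sets that generate $\mathfrak S$. The value is the same, since the minimum is nondecreasing in each $t_j$.

**Theorem 3.**

*(a) If $\alpha\ge8$, then $\mathbb P_M[\widetilde{\mathcal S}_k\notin\mathfrak S]\le n^{-14}$ for all $M\in\mathcal F_{\mathfrak S}(\alpha)$.*

*(b) Let $\mu_1\in(0,1)$ and $\mu_2\in(\frac34,1]$. Suppose that $p\ge\frac{\log n}{2nr}$, that $8(1-\mu_2)k\le n^{1-\mu_1}$, and that every allowed set has $t_{\lceil\mu_2k\rceil}\le\frac n2$. If $\alpha\le\frac{\sqrt{\mu_1}}8$ and $n$ exceeds a constant depending only on $(\mu_1,\mu_2)$, then every estimator satisfies*
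$$\sup_{M\in\mathcal F_{\mathfrak S}(\alpha)}\mathbb P_M\big[\widehat{\mathcal S}_k\notin\mathfrak S\big]\ge\frac13.$$

This contains Theorem 3 of [SW15], where the two bounds are $n^{-13}$ and $1/15$, and the range of $\alpha$ in part (b) is smaller.

## 4 Proofs

All the results rest on the following bound.

**Lemma 1.** *For any comparison matrix $M$ and positive numbers $(z_{ij})_{i\ne j}$,*
$$\mathbb E_M\prod_{i\ne j}z_{ij}^{W_{ij}}\le\exp\Big(pr\sum_{i\ne j}M_{ij}(z_{ij}-1)\Big).$$

*Proof.* By independence of the trials, the left side equals
$$\prod_{i<j}\big(1+pM_{ij}(z_{ij}-1)+pM_{ji}(z_{ji}-1)\big)^r.$$
Apply $1+u\le e^u$ to each factor. ∎

### 4.1 Proof of Theorem 1

#### 4.1.1 Proof of part (a)

Put $\lambda_i:=pr\sum_{j\ne i}M_{ij}=pr(n\tau_i-\frac12)$. Consider items $a,b$ with $\tau_a-\tau_b\ge\delta$, so that $\lambda_a\le npr$ and $\lambda_a-\lambda_b\ge npr\delta$.

Let $t:=\delta/2$. Take $z_{ij}$ to be $1+t$ for $i=b$, $(1+t)^{-1}$ for $i=a$, and $1$ otherwise. Markov's inequality, Lemma 1 and the bound $(1+t)^{-1}-1\le t^2-t$ give
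$$\mathbb P_M[N_b\ge N_a]\le\mathbb E_M(1+t)^{N_b-N_a}\le e^{t^2\lambda_a-t(\lambda_a-\lambda_b)}\le e^{npr(t^2-t\delta)}=n^{-\alpha^2/4}.$$
For $\alpha\ge8$, a union bound over at most $n^2$ pairs shows that, with probability at least $1-n^{-14}$,
$$N_a>N_b\quad\text{whenever}\quad\tau_a-\tau_b\ge\delta. \tag{3}$$
If $\Delta_k\ge\delta$, then (3) forces $\widetilde{\mathcal S}_k=\mathcal S_k^*$. ∎

#### 4.1.2 Proof of part (b)

We use the following consequence of Lemma 1, proved in Section 4.1.3.

**Lemma 2.** *For all $x,y\in[0,\frac14]^n$ and every event $E$,*
$$\mathbb P_x[E]^2\le e^{6npr\|x-y\|_2^2}\;\mathbb P_y[E].$$

The hypotheses on $p$ and $\alpha$ give $\delta\le\sqrt2/7<\frac14$. For $S\subseteq[n]$, write $\mathbb P_S$ for $\mathbb P_x$ with $x=\delta\mathbf 1_S$. If $|S|=k$, this model has $\Delta_k=\delta$ and $\mathcal S_k^*=S$. By (1) and Lemma 2, sets $S,T$ of any sizes satisfy
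$$\mathbb P_S[E]^2\le n^{6\alpha^2D_{\mathrm H}(S,T)}\;\mathbb P_T[E]. \tag{4}$$

Fix a set $T$ of size $k-1$ if $k\le n/2$, and of size $k+1$ otherwise. At least $n/2$ sets $S$ of size $k$ have $D_{\mathrm H}(S,T)=1$. The events $\{\widehat{\mathcal S}_k=S\}$ are disjoint, so one of these sets has $\mathbb P_T[\widehat{\mathcal S}_k=S]\le2/n$. Since $6\alpha^2\le\frac6{49}<\frac18$, inequality (4) gives
$$\mathbb P_S\big[\widehat{\mathcal S}_k=S\big]^2\le2n^{-7/8}.$$
This is the claimed bound. For $n\ge7$, the right side is less than $\frac25<(\frac23)^2$, so the error exceeds $\frac13$. ∎

#### 4.1.3 Proof of Lemma 2

The likelihood ratio of $\mathbb P_x$ to $\mathbb P_y$ is $L=\prod_{i\ne j}z_{ij}^{W_{ij}}$, where $z_{ij}=M^x_{ij}/M^y_{ij}$. By Cauchy–Schwarz,
$$\mathbb P_x[E]^2=\big(\mathbb E_y[L\mathbf 1_E]\big)^2\le\mathbb E_y[L^2]\,\mathbb P_y[E]=\mathbb E_x[L]\,\mathbb P_y[E].$$
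We bound $\mathbb E_x[L]$ by Lemma 1. Put $u:=x-y$. For a pair $i<j$, write $q:=M^y_{ij}\in[\frac14,\frac34]$ and $d:=u_i-u_j$, so that $M^x_{ij}=q+d$. The terms $(i,j)$ and $(j,i)$ of the sum in Lemma 1 add up to
$$(q+d)\frac dq-(1-q-d)\frac d{1-q}=\frac{d^2}{q(1-q)}\le6d^2.$$
Finally, $\sum_{i<j}(u_i-u_j)^2=n\|u\|_2^2-(\sum_iu_i)^2\le n\|u\|_2^2$. ∎

### 4.2 Proof of Corollary 1

The first claim is immediate from (3).

For the second, let $y_i:=(i-1)\delta$. As in [SW15], consider the $n-1$ vectors $x$ obtained by exchanging two adjacent coordinates of $y$. Their matrices lie in the class and have distinct rankings. Under $\mathbb P_y$, the estimator returns one of these rankings with probability at most $\frac1{n-1}$.

The corresponding $x$ has $\|x-y\|_2^2=2\delta^2$. By Lemma 2, the squared probability of success under $\mathbb P_x$ is at most $n^{12\alpha^2}/(n-1)\le n^{1/4}/(n-1)$. This is below $\frac14$ for $n\ge9$. ∎

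### 4.3 Proof of Theorem 2

#### 4.3.1 Proof of part (a)

We use a deterministic observation from [SW15]. On the event (3), for all $j\in[k]$ and $j\le t\le n$,
$$\tau_{(j)}-\tau_{(k+t-j+1)}\ge\delta\quad\Longrightarrow\quad\widetilde{\mathcal S}_k\text{ contains at least $j$ of the first $t$ items.} \tag{5}$$
To see this, suppose that the conclusion fails. Then $\widetilde{\mathcal S}_k$ omits some item $a$ among the first $j$. It also contains at least $k-j+1$ items beyond position $t$, and hence an item $b$ in position $k+t-j+1$ or later. Thus $\tau_a-\tau_b\ge\delta$ while $N_b\ge N_a$, contrary to (3).

The claim follows from (5) with $j=k-h$ and $t=k$. ∎

#### 4.3.2 Proof of part (b)

Put $s:=2h+1$, so that $s\le\min\{k,n-k,2n^{1-\nu}\}$. We construct a fixed set $T$ and a random $k$-set $S$ with $D_{\mathrm H}(S,T)=s$, such that
$$\Pr\big[D_{\mathrm H}(U,S)\le2h\big]\le(16s/n)^{h+1}\quad\text{for every $k$-set }U. \tag{6}$$
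Taking complements preserves Hamming distances, so it suffices to do this for $k\le n/2$.

Fix $T$ of size $k-s$. Form $S$ by adding $s$ items drawn uniformly without replacement from $[n]\setminus T$, a set with at least $n/2$ elements. If $D_{\mathrm H}(U,S)\le2h$, then $|U\setminus S|=|S\setminus U|\le h$. This requires that $|U\setminus T|\le2s$, and that at least $s-h=h+1$ draws land in $U$.

When $|U\setminus T|\le2s$, any specified $h+1$ draws all land in $U$ with probability at most $(4s/n)^{h+1}$. There are at most $2^s\le4^{h+1}$ ways to specify them, which proves (6).

Now average (6) over $U=\widehat{\mathcal S}_k$, with the data drawn from $\mathbb P_T$ independently of $S$. Some value of $S$ must satisfy
$$\mathbb P_T\big[D_{\mathrm H}(\widehat{\mathcal S}_k,S)\le2h\big]\le(32n^{-\nu})^{h+1}.$$
Inequality (4) applies because $\alpha\le\frac17$ and $p\ge\frac{\log n}{2nr}$. Since $6\alpha^2s\le\frac\nu4(h+1)$, it gives
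$$\mathbb P_S\big[D_{\mathrm H}(\widehat{\mathcal S}_k,S)\le2h\big]^2\le\min\big\{1,\,(32n^{-3\nu/4})^{h+1}\big\}\le32n^{-3\nu/4}.$$
The matrix of $\mathbb P_S$ lies in $\mathcal F_{k,h}(\alpha)$ and has $\mathcal S_k^*=S$. Taking square roots finishes the proof. ∎

### 4.4 Proof of Theorem 3

#### 4.4.1 Proof of part (a)

Take an allowed set attaining the maximum in (2). On the event (3), apply (5) with $t=t_j$ for each $j\in[k]$. The $j$th best selected item then has position at most $t_j$ for every $j$. Monotonicity gives $\widetilde{\mathcal S}_k\in\mathfrak S$. ∎

#### 4.4.2 Proof of part (b)

Following [SW15], we reduce to Hamming error and then break ties by a perturbation. Put $g:=\lfloor(1-\mu_2)k\rfloor$. By hypothesis, an allowed set has at most $g$ positions greater than $n/2$.

For large $n$ we have $k\le n/2$. This follows from $k\le t_k\le n/2$ if $\mu_2=1$, and from $8(1-\mu_2)k\le n^{1-\mu_1}$ otherwise. Consequently $4g<\min\{n^{1-\mu_1},k,n-k\}$.

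Apply Section 4.3.2 with $h=2g$ and $\nu=\mu_1$, and with $\sqrt{\mu_1}/7$ in place of $\alpha$. For large $n$, it yields a $k$-set $S$ and a parametric model with weights proportional to $\mathbf 1_S$. In this model $\Delta_k>\delta$, and $|\widehat{\mathcal S}_k\setminus S|\ge2g+1$ with probability greater than $\frac23$.

Cover $[n]\setminus S$ by two of its subsets, each of size $\lceil n/2\rceil$. Among any $2g+1$ items outside $S$, more than $g$ lie in one of the two. Hence one of these subsets, say $R$, satisfies
$$\mathbb P\big[|\widehat{\mathcal S}_k\cap R|>g\big]>\tfrac13. \tag{7}$$

Lower the weights of the items in $R$ by $\varepsilon>0$. The sample space is finite, so by continuity both (7) and $\Delta_k>\delta$ persist for small $\varepsilon$. The set $R$ now occupies exactly the positions greater than $n/2$, so the event in (7) implies $\widehat{\mathcal S}_k\notin\mathfrak S$. Finally, $t_j\ge j$ gives $\Delta_{\mathfrak S}\ge\Delta_k$, so the perturbed matrix lies in $\mathcal F_{\mathfrak S}(\alpha)$. ∎

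## 5 Discussion

We derived the optimality of counting from two substitutions into one generating function. Weighting the wins of two items in opposite directions shows that counting succeeds. Weighting every win by a ratio of probabilities shows that no estimator does substantially better.

We have not optimized the constants, and the gap between the upper and lower thresholds remains. Lemma 1 extends directly to trials with more outcomes. It would be interesting to see whether it also shortens the analyses of $m$-wise rankings and choice data in [CZTS22, Ngu22].

## References

[CGZ22] P. Chen, C. Gao and A. Y. Zhang. Partial recovery for top-$k$ ranking: Optimality of MLE and sub-optimality of spectral method. *Annals of Statistics*, 2022. arXiv:2006.16485.

[CS15] Y. Chen and C. Suh. Spectral MLE: Top-$K$ rank aggregation from pairwise comparisons. In *International Conference on Machine Learning*, 2015.

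[CZTS22] W. Chen, R. Zhou, C. Tian and C. Shen. On top-$k$ selection from $m$-wise partial rankings via Borda counting. arXiv:2204.05742, 2022.

[DW13] J. C. Duchi and M. J. Wainwright. Distance-based and continuum Fano inequalities with applications to statistical estimation. arXiv:1311.2669, 2013.

[Esp26] A. R. Esposito. Minimax quantile bounds via information measures. arXiv:2608.20857, 2026.

[GMS20] S. Gerchinovitz, P. Ménard and G. Stoltz. Fano's inequality for random variables. *Statistical Science*, 35(2):178–201, 2020.

[Gun11] A. Guntuboyina. Lower bounds for the minimax risk using $f$-divergences, and applications. *IEEE Transactions on Information Theory*, 2011. arXiv:1002.0042.

[Lev71] V. I. Levenshtein. Upper-bound estimates for fixed-weight codes. *Problemy Peredachi Informatsii*, 7(4):3–12, 1971.

[MU05] M. Mitzenmacher and E. Upfal. *Probability and Computing*. Cambridge University Press, 2005.

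[Ngu22] D. Nguyen. Efficient and accurate top-$K$ recovery from choice data. In *Uncertainty in Artificial Intelligence*, 2022. arXiv:2206.11995.

[SW15] N. B. Shah and M. J. Wainwright. Simple, robust and optimal ranking from pairwise comparisons. arXiv:1512.08949, 2015. Journal version: *Journal of Machine Learning Research*, 18(199):1–38, 2018. Theorem numbers refer to the arXiv version.

[Tsy09] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[VJ18] R. Venkataramanan and O. Johnson. A strong converse bound for multiple hypothesis testing, with applications to high-dimensional estimation. *Electronic Journal of Statistics*, 2018. arXiv:1706.04410.
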